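# How Many Individuals Benefit? A Depth Law for Causal Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment with a positive average effect can harm almost everyone who takes it. Mueller, Li and Pearl showed that covariates and a mediator can narrow the bounds on the probability of benefit. We ask how much an entire causal diagram guarantees when the outcome is graded, and answer for every diagram with independent errors in two regimes. For discrete variables we find the exact worst-case width of the tight bounds. With binary mediators that determine the outcome it is $1-2^{-D}$, where $D$ is the depth of the diagram, however many mediators there are. For outcomes that add up many small contributions, the fraction of individuals guaranteed to benefit from a small positive average effect tends to exactly $2^{-D}$, where $D$ is a variance-weighted depth. At depth one a majority benefits and the median individual effect is identified in the limit, with no monotonicity or rank assumption. In that case we also obtain closed-form bounds on the probability of necessity and sufficiency. At every greater depth, both the majority guarantee and the identification can fail.

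## 1 INTRODUCTION

A patient who reads that a drug works wants to know whether it is likely to work for her. Suppose a large randomized trial measures a health score. The score is normal with equal variance in the two arms, and the drug raises its mean by 0.2 standard deviations. It is tempting to conclude that most patients gain. Yet the tight bounds on the fraction who gain are 8% and 100% [Makarov, 1982]. The trial is consistent with 92% of patients being harmed.

Mueller, Li and Pearl [2021] observed that a causal diagram carries information about individuals even after all causal effects are known. They used covariates and a mediator to narrow the bounds for a binary outcome. Their observation raises a broader question. Which feature of a diagram allows population data to speak for individuals, and for how many individuals?

We show that the feature is depth. Suppose the score adds up many small, independently disturbed pathways that run in parallel. Then the 8% rises to 54%, however the drug alters each pathway in each patient. If the pathways form two successive stages, any positive average effect benefits at least a quarter of the patients. With three stages it benefits at least an eighth. These constants are optimal, and no other positive constants occur, however irregular the diagram is. The same powers of two govern finite diagrams of binary mediators, with no additivity and no limit.

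## 2 PRELIMINARIES AND RELATED WORK

Let $X\in\{0,1\}$ be the treatment and $Y$ a real outcome, with larger values preferred. In an acyclic diagram $G$, list the mediators in topological order as $Z_1,\dots,Z_{n-1}$, and put $Z_n=Y$. Write $j\prec i$ if $Z_j$ is a proper ancestor of $Z_i$. A set of indices is *ancestral* if it contains the ancestors of its members. Directed paths are taken among the $Z_i$.

**Definition 1 (Model and data).** A *model* with diagram $G$ makes each $Z_i$ a function of its parents and an error $U_i$, where $U_1,\dots,U_n$ are independent. Its *data* are the distributions $P_0,P_1$ of $(Z_1,\dots,Z_n)$ under $do(X=0)$ and $do(X=1)$.

The treatment may point to every node. Pre-treatment covariates are handled by reading all statements within a stratum.

**Definition 2 (Benefit and harm).** The individual effect is $\Delta=Y_1-Y_0$ and the average effect is $\tau=E\Delta$. The probabilities of benefit and harm are
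$$\mathrm{PB}=P(\Delta>0),\qquad \mathrm{PH}=P(\Delta<0).$$

For binary $Y$, PB is the probability of necessity and sufficiency (PNS).

**Definition 3 (Contributions).** The *contribution* of $Z_i$ in arm $x$ is
$$\xi_i^x=E_x[Y\mid Z_{\preceq i}]-E_x[Y\mid Z_{\prec i}],$$
where $E_x$ is expectation under $P_x$. The data are *additive* if $Y=E_xY+\sum_i\xi_i^x$ in both arms.

Additivity is a property of each arm separately, so it can be checked. It holds if the mediators are totally ordered. It also holds if every conditional mean is linear in the parents, with arbitrary noise and arm-specific coefficients.

Tian and Pearl [2000] gave the tight bounds on PNS without a diagram. The analogous bounds on PB are due to Makarov [1982]; see also Fan and Park [2010] and, for ordinal outcomes, Lu et al. [2018]. For normal arms of unit variance and $\tau>0$ they read
$$2\Phi(\tau/2)-1\le \mathrm{PB}\le 1,\tag{1}$$
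where $\Phi$ is the standard normal distribution function. Gadbury and Iyer [2000] obtain narrower bounds by assuming that $(Y_0,Y_1)$ is bivariate normal.

Dawid et al. [2019] treat chains of binary mediators with a binary outcome. Shu et al. [2026] extend the bounds of Mueller et al. to multivalued variables. Demuru et al. [2026] give sharp bounds for general outcomes and one binary mediator. Tofighi [2026] bounds a mediated analogue of PB with one mediator. He finds that a Gaussian mediator does not improve the Makarov bounds, and his Example 1 uses the symmetry of one binary mediator that underlies the simplest case of Theorem 4.

For a given discrete data set, tight bounds solve a polynomial program [Zhang et al., 2022]. Couplings that factor along a diagram are studied by Cheridito and Eckstein [2023]. To our knowledge, no earlier result expresses the guaranteed fraction of beneficiaries as a function of a general diagram.

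The proofs borrow several tools. The group averages behind Theorem 4 are a form of complete mixability [Wang and Wang, 2011], and its extremal permutations lie in generalized wreath products [Bailey et al., 1983]. We also use Lindeberg's method for martingales [Hall and Heyde, 1980], a layering argument like that of Fekete and Kun [2023], and the regularity argument of Szemerédi [1978].

## 3 BOUNDS WITH CAUSAL DIAGRAM

### 3.1 Discrete mediators

Suppose that in each arm $Z_i$ has at most $s_i$ possible values given its parents. Define
$$N(G,s)=\max_{1\le \ell_i\le s_i}\ \operatorname{lcm}\Big\{\prod_{i\in p}\ell_i:\ p\text{ a directed path}\Big\},$$
where the $\ell_i$ are integers.

**Theorem 4.** *Let $M$ and $M^*$ be models with diagram $G$ and the same data, and let $N=N(G,s)$.*

*(a) For every real $u$,*
$$|P_M(\Delta>u)-P_{M^*}(\Delta>u)|\le 1-1/N.$$

*(b) If $\mathrm{PH}=0$ in $M^*$, then $\mathrm{PH}\le (N-1)\,\mathrm{PB}$ in $M$.*

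*(c) For every $G$ and $s$ there is such a pair with $\mathrm{PB}=1$ in $M^*$, and with $\mathrm{PB}=1/N$ and $\mathrm{PH}=1-1/N$ in $M$.*

*Proof.* See Appendix A.

Thus $1-1/N$ is the exact worst-case width of the tight bounds. Let the mediators be binary and let $Y$ be any function of them and $X$, such as a composite score. Then $N=2^D$, where $D$ is the largest number of mediators on a directed path. Without the diagram, $D$ would have to be replaced by the total number of mediators.

For $D=1$, part (b) gives a majority principle: *if the data are merely compatible with no one being harmed, then at least as many individuals benefit as are harmed.* Compatibility holds, for instance, when each variable is stochastically increasing in its parents. One then generates each variable from its conditional quantile function.

### 3.2 Many small mechanisms

We now allow arbitrary domains and consider additive data. Choose weights $w_i\ge0$ and a number $\varepsilon>0$ such that, in both arms,
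$$E_x[(\xi_i^x)^2\mid Z_{\prec i}]\le w_i,\qquad E_x[|\xi_i^x|^3\mid Z_{\prec i}]\le\varepsilon w_i,\qquad \sum_i w_i=1.\tag{2}$$
The last condition fixes the unit of $Y$. The number $\varepsilon$ is small when no single mechanism dominates, including that of $Y$ itself. Write $w(A)=\sum_{i\in A}w_i$, and define the weight of chains of length $k$ by
$$q_k=\sum_{i_1\prec\dots\prec i_k}w_{i_1}\cdots w_{i_k}.$$

**Theorem 5.** *Every model with additive data satisfies the following, for each integer $D\ge1$.*

*(a) If $|\xi_i^x|\le b$ for some $b>0$, and no directed path has more than $D$ nodes with nonzero contributions, then*
$$P(\Delta>\tau-4Db)\ge 2^{-D}.$$

*(b) Under (2), for every diagram and every $0<a\le1$,*
$$P(\Delta>\tau-a)\ \ge\ 2^{-D}-\frac{C(D+1)}{a}\Big(q_{D+1}^{1/(7D+7)}+\varepsilon^{1/3}\Big),$$
*where $C$ is an absolute constant.*

*Proof.* See Appendix B.

Part (b) shows that long paths matter only if they carry variance. Say that a sequence of weighted diagrams $(G_m,w_m)$ has *effective depth* $D$ if
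$$\liminf_m q_D>0\quad\text{and}\quad q_{D+1}\to0.$$
The effective depth is $\infty$ if $\liminf_m q_k>0$ for all $k$. Since $1=q_1\ge q_2\ge\cdots$, every sequence has a subsequence with an effective depth.

The next theorem shows that the bound is attained on every sequence of diagrams. Let $\beta(G,w,\tau)$ be the infimum of PB over additive models with diagram $G$ and average effect $\tau$ in which each $\xi_i^x$ is $\mathcal N(0,w_i)$ given the ancestors of $Z_i$. These models have exactly the normal arms of (1).

**Theorem 6 (Depth law).** *Let $(G_m,w_m)$ have effective depth $D\in\{1,2,\dots,\infty\}$, and let its largest weight tend to zero. Then*
$$\lim_{\tau\downarrow0}\ \liminf_m\beta(G_m,w_m,\tau)=\lim_{\tau\downarrow0}\ \limsup_m\beta(G_m,w_m,\tau)=2^{-D}.$$
*The models approaching this value can be chosen to agree, in all observational and experimental distributions, with models in which $\Delta=\tau$ for everyone.*

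*Proof.* See Appendix C.

### 3.3 Effective depth one

Let $\Phi_2(\cdot,\cdot\,;\rho)$ be the standard bivariate normal distribution function with correlation $\rho$.

**Theorem 7.** *Consider a sequence of additive models satisfying (2), with $q_2\to0$ and $\varepsilon\to0$.*

*(a) Every limit law of $\Delta-\tau$ is a mixture of centered normal laws. Every median of $\Delta$ differs from $\tau$ by $o(1)$.*

*(b) Suppose also that $\xi_i^x$ has constant standard deviation $\theta_i^x$ given the ancestors of $Z_i$. Suppose that the arm means converge and that*
$$\sum_i(\theta_i^x)^2\to\sigma_x^2>0,\qquad \sum_i\theta_i^0\theta_i^1\to\rho\,\sigma_0\sigma_1.$$
*Then every limit law of $(Y_0,Y_1)$ is a mixture of bivariate normal laws with these means and variances and with correlations in $[-\rho,\rho]$. In the limit, if $\tau>0$,*
$$\Phi\Big(\frac{\tau}{\sqrt{\sigma_0^2+\sigma_1^2+2\rho\sigma_0\sigma_1}}\Big)\le \mathrm{PB}\le\Phi\Big(\frac{\tau}{\sqrt{\sigma_0^2+\sigma_1^2-2\rho\sigma_0\sigma_1}}\Big).\tag{3}$$
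*For any $\tau$, the binary outcome $\mathbf 1\{Y>t\}$ with limiting success rates $p_x=\Phi(u_x)$ satisfies*
$$p_1-\Phi_2(u_0,u_1;\rho)\le \mathrm{PNS}\le p_1-\Phi_2(u_0,u_1;-\rho).\tag{4}$$
*All four bounds are tight when each arm is linear Gaussian and $X$ is a parent of every node.*

*Proof.* See Appendix D.

The number $\rho$ is computed from the two arms separately. Theorem 6 supplies the converse to (a): at effective depth two or more, identical data can come from a model with median effect $\tau>0$ and from one with median effect at most zero.

Effective depth one allows long paths. An example is $m$ disjoint chains of $m$ equally weighted mediators.

It also allows local interactions. Suppose $Y$ is a sum of nonlinear terms in parallel mediators, and each mediator shares terms with at most $d$ others. Properly color this interaction graph with $d+1$ colors, and add its edges to $G$, directed toward the higher color. Each interaction now has a last member, so the data are additive. Each mediator has boundedly many ancestors, so $q_2=O_d(\max_i w_i)$.

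## 4 EXAMPLES

### 4.1 A COMPOSITE SCORE

A trial records three binary signs of recovery and the score $Y=Z_1+2Z_2+4Z_3+X/2$. In both arms the signs are independent fair coins. The treatment may affect each sign. The scores alone give $1/8\le \mathrm{PB}\le1$. Theorem 4 gives:

| Arrows among the signs | Tight bounds on PB |
|---|---|
| none | $[1/2,\,1]$ |
| $Z_1\to Z_2$ | $[1/4,\,1]$ |
| $Z_1\to Z_2\to Z_3$ and $Z_1\to Z_3$ | $[1/8,\,1]$ |

The lower bounds are attained when treatment subtracts one, cyclically, from the binary number formed by the first one, two or three signs. With any number of parallel signs the lower bound remains $1/2$.

### 4.2 A TREATMENT THAT SHIFTS THE PATHWAYS

Patients recover when a score exceeds a threshold, and half recover in each arm. The Tian–Pearl bounds are $0\le\mathrm{PNS}\le0.5$, so the drug might do nothing.

Suppose the score adds up two families of many parallel Gaussian mediators, equally weighted within each family. The families explain 90% and 10% of the variance without treatment, and 10% and 90% with it. Then $\rho=2\sqrt{0.09}=0.6$, and (4) gives
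$$0.148\le \mathrm{PNS}\le0.352.$$
At least about 15% of patients recover only if treated, and equally many recover only if untreated.

## 5 NUMERICAL RESULTS

The table evaluates (1) and the limiting bounds (3) for normal arms of unit variance.

| $\tau$ | Without diagram | Depth one, $\rho=1$ | Depth one, $\rho=0.6$ |
|---|---|---|---|
| 0.1 | [0.04, 1] | [0.52, 1] | [0.52, 0.54] |
| 0.2 | [0.08, 1] | [0.54, 1] | [0.54, 0.59] |
| 0.5 | [0.20, 1] | [0.60, 1] | [0.61, 0.71] |
| 1.0 | [0.38, 1] | [0.69, 1] | [0.71, 0.87] |

The improvement is greatest for small effects, where the bounds without a diagram are nearly vacuous.

## 6 DISCUSSION

A gambler explains the powers of two. Think of $\Delta-\tau$ as the result of a fair game in which each mechanism places a small bet. A mechanism can set its stake using only the results of its ancestors. Simultaneous bets sum to a nearly symmetric total. With $D$ rounds, however, the gambler can raise the stakes sharply after each win and stop at the first loss. He then finishes ahead with probability $2^{-D}$. The main difficulty in Theorem 6 is that each mechanism may see only a small, irregular part of the preceding round.

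Independence of the errors is a cross-world assumption that experiments cannot verify. A strong unmeasured cause shared by many mechanisms can invalidate the conclusions. Weak shared causes can be included as further nodes, because the inequalities of Theorems 5 and 7 never use that a node is measured or descends from $X$.

The tightness in Theorems 4 and 6 is over all data compatible with a diagram, and the extremal mediators record the values of their ancestors. A particular data set may allow narrower bounds. For $D\ge2$, Theorem 6 gives the exact value only as $\tau\downarrow0$. The rate in Theorem 5(b) has not been optimized.

## 7 CONCLUSION

In both regimes studied here, the guarantee that a diagram offers to individuals is set by how its mechanisms are ordered. It does not deteriorate as binary or small mechanisms are added in parallel, and each further stage halves it. For additive diagrams of effective depth one with small mechanisms, the average effect reported by a trial is also, in the limit, the median individual response.

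## REFERENCES

- Bailey, R. A., Praeger, C. E., Rowley, C. A., and Speed, T. P. (1983). Generalized wreath products of permutation groups. *Proc. London Math. Soc.*, 47:69–82.
- Cheridito, P. and Eckstein, S. (2023). Optimal transport and Wasserstein distances for causal models. arXiv:2303.14085.
- Dawid, A. P., Humphreys, M., and Musio, M. (2019). Bounding causes of effects with mediators. arXiv:1907.00399.
- Demuru, G., Musio, M., and Dawid, A. P. (2026). Bounding the probability of causation for general outcomes, with covariates and mediators. arXiv:2612.13511.
- Fan, Y. and Park, S. S. (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory*, 26:931–951.
- Fekete, P. T. and Kun, G. (2023). A polynomial removal lemma for posets. *EUROCOMB 2023*.
- Gadbury, G. L. and Iyer, H. K. (2000). Unit–treatment interaction and its practical consequences. *Biometrics*, 56:882–885.
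- Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.
- Lu, J., Ding, P., and Dasgupta, T. (2018). Treatment effects on ordinal outcomes: causal estimands and sharp bounds. *J. Educ. Behav. Stat.*, 43:540–567.
- Makarov, G. D. (1982). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory Probab. Appl.*, 26:803–806.
- Mueller, S., Li, A., and Pearl, J. (2021). Causes of effects: learning individual responses from population data. arXiv:2104.13730.
- Shevtsova, I. G. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics*, 82:862–864.
- Shu, X., Lei, Z., and Li, A. (2026). General probabilities of causation with causal knowledge. arXiv:2608.12657.
- Szemerédi, E. (1978). Regular partitions of graphs. In *Problèmes combinatoires et théorie des graphes*, 399–401. CNRS.
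- Tian, J. and Pearl, J. (2000). Probabilities of causation: bounds and identification. *Ann. Math. Artif. Intell.*, 28:287–313.
- Tofighi, D. (2026). The probability of mediated shift: identification, sharp bounds, and their classification for a tie-adjusted mediation estimand. arXiv:2612.23807.
- Wang, B. and Wang, R. (2011). The complete mixability and convex minimization problems with monotone marginal densities. *J. Multivariate Anal.*, 102:1344–1360.
- Zhang, J., Tian, J., and Bareinboim, E. (2022). Partial counterfactual identification from observational and experimental data. *ICML*.

## APPENDIX

### A Proof of Theorem 4

Given integers $1\le\ell_i\le s_i$, define recursively
$$K_i=\operatorname{lcm}\{L_j:j\prec i\},\qquad L_i=\ell_iK_i,$$
with $\operatorname{lcm}\emptyset=1$. Then $L_i$ is the least common multiple of the products along paths ending at $i$. Hence every $L_i$ divides $L_n$, and the maximum of $L_n$ is $N$.

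**Parts (a) and (b).** Let $\pi_i(a,b)$ be the joint law in $M$ of the two outputs of mechanism $i$, when its parents equal $a$ in arm 0 and $b$ in arm 1. Define $\pi_i^*(a,b)$ from $M^*$ in the same way. If $a$ and $b$ have positive probability in their arms, the two laws have the same marginals, which are fixed by the data. By independence of the errors, the joint law of the two arms in each model is the product of its kernels.

We construct random configurations $A_t,B_t$ for $t\ge0$, and random integers $\ell_i\le s_i$, with these properties:

1. Each $(A_t,B_t)$ has the law of (arm 0, arm 1) in $M$.
2. Each $(A_{t+1},B_t)$ has the law of (arm 0, arm 1) in $M^*$.
3. The $i$th coordinates repeat with period $L_i$.

Suppose the coordinates before $i$ have been constructed, and condition on them and their $\ell_j$. The parent values $a_t,b_t$ of node $i$ then have period $K=K_i$. Glue the laws
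$$\pi_i(a_0,b_0),\ \pi_i^*(a_1,b_0),\ \pi_i(a_1,b_1),\ \dots,\ \pi_i^*(a_K,b_{K-1})$$
along their common marginals. This gives a Markov chain $(\alpha_0,\beta_0,\alpha_1,\dots,\beta_{K-1},\alpha_K)$, which we call a *lap*.

Since $a_K=a_0$, the endpoints $\alpha_0$ and $\alpha_K$ have the same law on at most $s_i$ values. Their joint law is therefore a circulation. By repeatedly subtracting cycles, we write it as a mixture of uniform laws on the arcs of simple directed cycles, loops included.

Draw a cycle from this mixture and call its length $\ell_i$. Traverse it from a uniform starting point to obtain $v_0,v_1,\dots$. Each $(v_r,v_{r+1})$ has the law of $(\alpha_0,\alpha_K)$. For $0\le r<\ell_i$, draw a lap conditioned on the endpoints $(v_r,v_{r+1})$. Concatenate these laps and repeat them periodically, using the $\alpha$'s as the $i$th coordinates of the $A_t$ and the $\beta$'s as those of the $B_t$.

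Each lap has its original law. So at every $t$ the new coordinates have the required conditional laws $\pi_i$ and $\pi_i^*$. This completes the induction.

Put $\Delta_t=Y(B_t)-Y(A_t)$ and $\Delta_t^*=Y(B_t)-Y(A_{t+1})$. With $L=L_n\le N$, periodicity gives
$$\sum_{t<L}\Delta_t=\sum_{t<L}\Delta_t^*.\tag{5}$$
Thus some $t<L$ has $\Delta_t>u$ or $\Delta_t^*\le u$. A union bound over $t<N$ gives
$$N\big[P_M(\Delta>u)+P_{M^*}(\Delta\le u)\big]\ge1.$$
Together with the same inequality for the models exchanged, this is (a).

Under the hypothesis of (b), the sum (5) is nonnegative. A period containing a negative $\Delta_t$ then also contains a positive one. So the number of negative terms is at most $N-1$ times the number of positive terms. Count over $t<N!$, a multiple of $L$, and take expectations.

**Part (c).** Fix $\ell_i$ with $L_n=N$, and give node $i$ a digit in $\mathbb Z/\ell_i$. Define a permutation $T$ of the digit vectors recursively. Choose one representative in each $T$-orbit of the digits of $\{j\prec i\}$. Let $T$ add one to digit $i$ exactly when those digits form a representative. If $i$ has no ancestors, it always adds one.

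By induction, all orbits on $\{j\prec i\}$ have length $K_i$, and all orbits on $\{j\preceq i\}$ have length $L_i$. Indeed, one turn of the ancestors' orbit adds exactly one to digit $i$. On a union of ancestral sets, the orbit length is the least common multiple of the lengths on those sets. Hence all full orbits have length $N$. Choose $h$ with values in $\{0,\dots,N-1\}$ and $h\circ T\equiv h-1\pmod N$.

Let each mediator record $X$ and the values of its parents next to its own digit. This leaves $s_i$ unchanged. It gives every mechanism access to $X$ and to the digits of all its ancestors. Let the $U_i$ be uniform digits, and put $Y=h(\text{digits})+X/2$.

In $M^*$ the digit vector is $U$ in both arms. In $M$ it is $U$ in arm 0 and $TU$ in arm 1. This is a valid model, because mechanism $i$ recovers $U_{\prec i}$ by inverting $T$ on its ancestors. In both models each digit is uniform given the parents, so the data agree. In $M^*$, $\Delta=1/2$. In $M$, $\Delta=N-1/2$ with probability $1/N$, and $\Delta=-1/2$ otherwise. ∎

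### B Proof of Theorem 5

For ancestral $A$, the outcome $Y_x$ is a function of the arm-$x$ value of $Z_A$ and of errors outside $A$. Thus $E[Y_x\mid U_A]=E_x[Y\mid Z_A]$. It follows that $\xi_i=(\xi_i^0,\xi_i^1)$ is a function of $U_{\preceq i}$ with mean zero given all errors other than $U_i$. The bounds (2) also hold given $U_{\prec i}$.

With $\delta_i=\xi_i^1-\xi_i^0$, we have $\Delta=\tau+\sum_i\delta_i$. The $\delta_i$ are orthogonal, and $E\delta_i^2\le4w_i$.

**Part (a).** Let $A_k$ consist of the nodes $i$ such that every path ending at $i$ has at most $k$ contributing nodes. The proper ancestors of a contributing node of $A_k\setminus A_{k-1}$ lie in $A_{k-1}$. Given $U_{A_{k-1}}$, the sum $S$ of the $\delta_i$ over this layer therefore has independent centered terms bounded by $2b$. Let $\sigma^2$ be its conditional variance.

If $\sigma\le4b$, Cantelli's inequality gives $P(S>-4b)\ge1/2$.

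If $\sigma>4b$, we use the Berry–Esseen theorem. It bounds the Kolmogorov distance from $S/\sigma$ to $\Phi$ by $0.56\sum E|\delta_i|^3/\sigma^3$ [Shevtsova, 2010]. Since $\Phi(z)\ge1/2+0.34z$ on $[0,1]$,
$$P(S>-4b)\ge\tfrac12+(1.36-1.12)\,b/\sigma\ge\tfrac12.$$
Multiplying these conditional probabilities over $k=1,\dots,D$ proves (a).

For (b) we need a normal approximation within one layer. Below, $C$ denotes varying absolute constants.

**Lemma 8.** *Let the vectors $\xi_i$ have the properties above, with total weight at most one. Suppose $w(\{j\prec i\})\le\eta$ for all $i$. Put*
$$\Gamma_i=E[\xi_i\xi_i^\top\mid U_{\prec i}],\qquad V=\sum_i\Gamma_i,\qquad r=\eta^{1/7}+\varepsilon^{1/3}.$$
*If $W$ is an independent standard normal vector and $h:\mathbb R^2\to[0,1]$ is 1-Lipschitz, then*
$$\Big|Eh\Big(\sum_i\xi_i\Big)-Eh(V^{1/2}W)\Big|\le Cr.$$

*Proof.* We may assume $r\le1$. We first show that errors of small total weight nearly determine $V$.

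Sample $m=\lceil r^{-5}\rceil$ independent indices $I_l$ with probabilities $w_i$. Any leftover probability goes to a dummy index contributing zero. Put $\hat V=m^{-1}\sum_l\Gamma_{I_l}/w_{I_l}$. The entries of $\Gamma_i/w_i$ are bounded by one, so $E\|\hat V-V\|_F^2\le4/m$. Fix indices for which this bound holds, with the expectation now over the errors only.

Let $B$ be the set of their proper ancestors. Then $\hat V$ is a function of $U_B$, and $w(B)\le m\eta\le2r^2$. By orthogonality, $E\|\sum_{i\in B}\xi_i\|\le2r$. The event $\mathcal E=\{\|\hat V-V\|_F\le r^2\}$ fails with probability at most $4r$.

Relabel the nodes outside $B$ as $1,\dots,p$ in topological order, and set
$$\mathcal F_k=\sigma(U_B,U_1,\dots,U_k),\qquad S_k=\sum_{j\le k}\xi_j,\qquad Q_k=\hat V+r^2I-\sum_{j\le k}\Gamma_j.$$
Let $T$ be the last $k$ for which $Q_k$ is positive semidefinite. The $Q_k$ decrease, so $\{k\le T\}\in\mathcal F_{k-1}$. Define
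$$H(s,Q)=Eh\big(s+(Q+r^2I)^{1/2}W\big).$$
Its third derivatives in $s$ are at most $C/r^2$.

On $\{k\le T\}$, we have $H(s,Q_{k-1})=E_WH(s+\Gamma_k^{1/2}W,Q_k)$. Given $\mathcal F_{k-1}$, the vectors $\xi_k$ and $\Gamma_k^{1/2}W$ have equal first and second moments, and third absolute moments at most $C\varepsilon w_k$. Taylor expansion and summation over $k$ give
$$|EH(S_T,Q_T)-EH(0,Q_0)|\le C\varepsilon/r^2\le Cr.$$

On $\mathcal E$ we have $T=p$ and $\operatorname{tr}Q_p\le8r^2$, so $|H(S_T,Q_T)-h(S_p)|\le Cr$. On the same event, $Q_0+r^2I-V$ is positive semidefinite with trace at most $6r^2$. Hence $|H(0,Q_0)-E_Wh(V^{1/2}W)|\le Cr$. Adding these errors proves the lemma. ∎

**Part (b).** Take $0<\eta\le1$ with $\eta^{D+1}\ge q_{D+1}$. Put $A_0=\emptyset$ and
$$A_k=\{i:\ w(\{j\prec i\}\setminus A_{k-1})\le\eta\}.$$
These sets are ancestral and increasing. A node outside $A_k$ has ancestors outside $A_{k-1}$ of total weight more than $\eta$. Iterating gives $q_{D+1}\ge w(A_D^c)\eta^D$, so $w(A_D^c)\le\eta$.

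Put $a'=a/(D+1)$. Given $U_{A_{k-1}}$, Lemma 8 applies to the layer $A_k\setminus A_{k-1}$. Apply it, after rescaling, to the function that rises linearly from 0 to 1 as $s^1-s^0$ goes from $-a'$ to 0. That function has mean at least $1/2$ under every centered normal law. So the layer's sum of $\delta_i$ exceeds $-a'$ with conditional probability at least $1/2-Cr/a'$.

All $D$ layers do so with probability at least
$$(1/2-Cr/a')_+^D\ge2^{-D}-Cr/a'.$$
The sum over $A_D^c$ is at most $-a'$ with probability at most $2\sqrt\eta/a'\le 2r/a'$. Letting $\eta$ decrease to $q_{D+1}^{1/(D+1)}$ proves (b). ∎

### C Proof of Theorem 6

Gaussian contributions satisfy (2) with $\varepsilon=2\max_i\sqrt{w_i}$. For finite $D$, Theorem 5(b) therefore gives $\liminf_m\beta\ge2^{-D}$ for each $\tau>0$. It remains to prove the matching upper bound whenever $\liminf_m q_D>0$. Applying that bound for every $D$ also settles infinite depth.

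**The models.** Let the $U_i$ be standard normal. Choose *thresholds* $r_i\in[0,\infty]$, each a function of $U_{\prec i}$. Set $E_i=U_i$ in arm 1. In arm 0, set $E_i=-U_i$ if $|U_i|<r_i$, and $E_i=U_i$ otherwise. Each mediator records $X$, its parents' values and $E_i$. Put
$$Y=\tau X+\sum_i\sqrt{w_i}\,E_i.$$

The sign change is its own inverse. So each mechanism can recover $U_{\prec i}$ recursively from its parents, and this is a model with diagram $G$. On inconsistent records, use any fixed rule to read the ancestors' values.

Whatever the thresholds, $E_i$ is standard normal given the parents. With $X$ randomized, all these models therefore share every observational and experimental distribution. They are additive with $\xi_i^x=\sqrt{w_i}E_i$, and
$$\delta_i=2\sqrt{w_i}\,U_i\mathbf 1\{|U_i|<r_i\}.$$
Zero thresholds give $\Delta=\tau$.

Call a pair of sets $(A,B)$ *$\zeta$-regular with density $\alpha'$* if, for all $S\subseteq A$ and $T\subseteq B$,
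$$\Big|\sum_{j\in S,\,i\in T}w_jw_i\big(\mathbf 1\{j\prec i\}-\alpha'\big)\Big|\le\zeta\,w(A)w(B).$$
An *$(\alpha,\zeta,\gamma)$-ladder* consists of disjoint sets $A_1,\dots,A_D$, each of weight at least $\gamma$, such that:

- each $(A_k,A_{k+1})$ is $\zeta$-regular with a density $\alpha_k\in[\alpha,1]$;
- every node of $A_k$ is an ancestor of every node of $A_l$ whenever $l\ge k+2$.

**Lemma 9.** *Let $0<q,\zeta\le1$ and $\alpha=q/(5D^2)$. There is $\gamma=\gamma(q,D,\zeta)>0$ such that every weighted diagram with $q_D\ge q$ and $\max_iw_i\le\alpha$ has an $(\alpha,\zeta,\gamma)$-ladder.*

*Proof.* Put $\zeta'=\zeta\alpha^4/16$. Partition the nodes into at most $1+1/\alpha$ parts of weight at most $2\alpha$. The density of an ordered pair of parts is the weighted proportion of its node pairs related by $\prec$.

Suppose the pairs of parts that are not $\zeta'$-regular with this density have total product weight above $\zeta'$. Then refine the partition by one witnessing pair $S,T$ for each. By Cauchy–Schwarz, the mean squared density rises by at least $\zeta'^3$. It cannot exceed one, so repeated refinement stops with at most $K=K(\alpha,\zeta')$ parts.

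Draw $I_1,\dots,I_D$ independently from $w$. Consider four events:

- Two indices share a part. This has probability at most $D^2\alpha$.
- A consecutive pair lies in an irregular pair of parts. This has probability at most $D\zeta'$.
- A consecutive pair is related but lies in parts of density below $\alpha$. This has probability at most $D\alpha$.
- An index lies in a part of weight below $\alpha/K$. This has probability at most $D\alpha$.

The total is at most $4D^2\alpha<q_D$, so some chain avoids all four. It yields distinct parts $P_1,\dots,P_D$ of weight at least $\alpha/K$. Their consecutive pairs are $\zeta'$-regular with density at least $\alpha$.

Put $R_1=P_1$. Choose $e_k\in R_k$ successively so that:

- if $k<D$, the set $R_{k+1}=\{i\in P_{k+1}:e_k\prec i\}$ has weight at least $\frac\alpha2w(P_{k+1})$;
- if $k>1$, the set $A_{k-1}=\{j\in R_{k-1}:j\prec e_k\}$ has weight at least $\frac\alpha2w(R_{k-1})$.

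By regularity, the choices violating these conditions make up at most a fraction $2\zeta'/\alpha+4\zeta'/\alpha^2<\alpha/2$ of the weight of $P_k$. So a suitable $e_k\in R_k$ exists.

Set $A_D=R_D$. Then $w(A_k)\ge\alpha^2w(P_k)/4$ for all $k$. This gives $\zeta$-regularity, with $\gamma=\alpha^3/(4K)$. Finally, if $j\in A_k$, $i\in A_l$ and $l\ge k+2$, then $j\prec e_{k+1}\preceq e_{l-1}\prec i$. ∎

**Lemma 10.** *For all $D$ and $\alpha,e>0$ there is $\zeta\in(0,1]$ with the following property. If a weighted diagram has an $(\alpha,\zeta,\gamma)$-ladder and $\max_iw_i\le\zeta^2\gamma^3$, then some thresholds give*
$$P\Big(\sum_i\delta_i\ge-\zeta\sqrt\gamma\Big)\le2^{-D}+e.$$

*Proof.* Suppose not, and take counterexamples with $\zeta\to0$. Pass to a subsequence on which the densities converge, and now let $\alpha_k$ denote their limits. Fix $\lambda>0$ and $\Lambda>1$, to be chosen last. Let $\varphi_k(t)$ be
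$$\exp\Big(\frac{\lambda t}{\alpha_k}-\frac{\lambda^2(1-\alpha_k)}{2\alpha_k}\Big)$$
truncated to $[1/\Lambda,\Lambda]$. For standard normal $W'$, put
$$g_k(s)=E\,\varphi_k\big(\alpha_ks+\sqrt{\alpha_k(1-\alpha_k)}\,W'\big).$$
By dominated convergence, $g_k(s)\to \exp(\lambda s)$ as $\Lambda\to\infty$.

*Step 1: the stakes.* Set the thresholds outside the ladder to zero. Put $\kappa=\Lambda^{-D/2}$ and $\bar\delta_i=\delta_i/(2\kappa\sqrt\gamma)$. For $i\in A_k$ put $\bar w_i=w_i/w(A_k)$.

The map $r\mapsto E[U_i^2;|U_i|<r]$ is an increasing bijection from $[0,\infty]$ to $[0,1]$. So for any $0\le v_i\le\Lambda^D$, there is a threshold giving $\bar\delta_i$ conditional variance $\bar w_iv_i$. Take $v_i=1$ on $A_1$. Recursively define
$$\sigma_k^2=\sum_{j\in A_k}\bar w_jv_j,\qquad S_k=\frac1{\sigma_k}\sum_{j\in A_k}\bar\delta_j,$$
and, for $i\in A_{k+1}$,
$$T_i=\frac1{\sigma_k}\sum_{j\in A_k,\ j\prec i}\bar\delta_j,\qquad v_i=\sigma_k^2\,\varphi_k(T_i).$$
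All $v_i$ lie in $[\Lambda^{-D},\Lambda^D]$. For $i\in A_{k+1}$, the value $v_i$ depends only on the errors in $A_1,\dots,A_{k-1}$ and on those of the ancestors of $i$ in $A_k$. So these thresholds are admissible.

*Step 2: the limit.* Condition on the errors in $A_1,\dots,A_{k-1}$. All estimates below are uniform in their values. The $\bar\delta_j$ for $j\in A_k$ are now independent and centered, with
$$\sum_j E|\bar\delta_j|^3\le2\zeta/\kappa^3\to0.$$
By Lyapunov's theorem, $S_k$ is asymptotically standard normal.

For $k<D$, regularity implies that, uniformly over $f:A_k\to[0,1]$,
$$\sum_{i\in A_{k+1}}\bar w_i\Big|\sum_{j\in A_k}\bar w_jf(j)\big(\mathbf 1\{j\prec i\}-\alpha_k\big)\Big|\to0.\tag{6}$$
Draw $I,I'$ independently from $\bar w$ on $A_{k+1}$. Apply (6) to $f(j)=\Lambda^{-2D}v_j/\sigma_k^2$ and to $f(j)\mathbf 1\{j\prec I'\}$. It shows that, in probability over $I$ and $I'$,
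$$\operatorname{Var}T_I=\operatorname{Cov}(S_k,T_I)\to\alpha_k,\qquad \operatorname{Cov}(T_I,T_{I'})\to\alpha_k^2.$$
By the multivariate Lyapunov theorem, $(S_k,T_I,T_{I'})$ converges in law to
$$\big(W,\ \alpha_kW+\sqrt{\alpha_k(1-\alpha_k)}\,W',\ \alpha_kW+\sqrt{\alpha_k(1-\alpha_k)}\,W''\big),$$
where $W,W',W''$ are independent standard normals. Since $\sigma_{k+1}^2/\sigma_k^2=\sum_i\bar w_i\varphi_k(T_i)$,
$$E\Big(\frac{\sigma_{k+1}^2}{\sigma_k^2}-g_k(S_k)\Big)^2=E\Big[\big(\varphi_k(T_I)-g_k(S_k)\big)\big(\varphi_k(T_{I'})-g_k(S_k)\big)\Big]\to0.$$
Consequently $(S_1,\dots,S_D)$ converges to independent standard normals $(W_1,\dots,W_D)$, and $\sigma_k^2-\prod_{l<k}g_l(S_l)\to0$ in probability.

*Step 3: stopping.* Keep $S_k$ and $\sigma_k$ as the functions of the errors defined above. Replace the thresholds on $A_k$ by zero unless $S_1,\dots,S_{k-2}$ are all positive. This is admissible, because $A_1,\dots,A_{k-2}$ consist of ancestors of every node of $A_k$. The new sum $\sum_i\bar\delta_i$ converges in law to
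$$F_{\lambda,\Lambda}=\sum_{k=1}^D W_k\,\mathbf 1\{W_1,\dots,W_{k-2}>0\}\prod_{l<k}g_l(W_l)^{1/2}.$$
As $\Lambda\to\infty$, this converges pointwise to
$$F_\lambda=\sum_{k=1}^D W_k\,\mathbf 1\{W_1,\dots,W_{k-2}>0\}\exp\Big(\frac\lambda2\sum_{l<k}W_l\Big).$$

Suppose $W_j$ is the first negative coordinate. The terms with $k\ge j+2$ vanish. Among the others, the exponent is almost surely largest only at $k=j$. So $F_\lambda<0$ for all large $\lambda$. If every $W_k$ is positive, then $F_\lambda>0$. Hence $P(F_\lambda\ge0)\to2^{-D}$.

Choose $\lambda$, and then $\Lambda$, so that $P(F_{\lambda,\Lambda}\ge0)<2^{-D}+e$. The event in the lemma is $\{\sum_i\bar\delta_i+\zeta/(2\kappa)\ge0\}$. By the portmanteau theorem its probability is eventually below $2^{-D}+e$, a contradiction. ∎

To finish, fix $0<q<\liminf_m q_D$ and $e>0$. Take $\alpha=q/(5D^2)$, then $\zeta$ from Lemma 10, then $\gamma$ from Lemma 9. Both lemmas apply for all large $m$. They give $\beta(G_m,w_m,\tau)\le2^{-D}+e$ for every $\tau\le\zeta\sqrt\gamma$. ∎

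### D Proof of Theorem 7

Take $\eta\to0$ with $\eta>0$ and $\eta^2\ge q_2$. Let $A_1$ be as in the proof of Theorem 5(b), so that $w(A_1^c)\le\eta$. The contributions outside $A_1$ vanish in $L^2$, and their conditional covariance matrices sum to $O(\eta)$.

Apply Lemma 8 to $A_1$. The entries of $V=\sum_i\Gamma_i$ are bounded by one, so $V$ converges in law along subsequences. Every limit law of the centered pair $(Y_0,Y_1)$ is therefore that of $V_\infty^{1/2}W$, where $V_\infty$ is a limit of $V$ and is independent of $W$.

It follows that every limit of $\Delta-\tau$ is a mixture of centered normal laws with variances at most 4. For each $a>0$, both $P(\Delta>\tau-a)$ and $P(\Delta<\tau+a)$ then have limit inferior at least $\Phi(a/2)>1/2$. This proves (a).

In (b), the diagonal entries of $V_\infty$ are $\sigma_0^2$ and $\sigma_1^2$. By conditional Cauchy–Schwarz, the off-diagonal entry of $\Gamma_i$ is at most $\theta_i^0\theta_i^1$ in absolute value. So the correlation lies in $[-\rho,\rho]$.

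For a bivariate normal law, PB increases with the correlation when $\tau>0$, and $\Phi_2$ always does. The boundaries of the relevant events have limiting probability zero. Averaging over the mixture gives (3) and (4), with the convention $\Phi(\tau/0)=1$.

For linear Gaussian data, $\xi_i^x$ is a constant multiple of the standardized error of $Z_i$ in arm $x$. If $X$ is a parent of every node, that error can be made equal or opposite in the two arms, separately at each node, without changing the data. Choose the signs so that all $\operatorname{Cov}(\xi_i^0,\xi_i^1)$ are nonnegative, or so that all are nonpositive. Then $(Y_0,Y_1)$ is bivariate normal with limiting correlation $\rho$ or $-\rho$, and these two models attain the four bounds. ∎
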